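# Begin, After, and Later, Iterated: a Dynamic Interval Logic Decidable over the Naturals but not over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval temporal logics evaluate formulas over periods of time, and few of them are decidable. Bresolin, Sala, and Sciavicco showed that $AB\bar B\bar L$, the logic of Allen's relations *meets*, *begins*, *begun by*, and *before*, is a maximal decidable fragment of Halpern and Shoham's logic over strongly discrete linear orders, and that it is EXPSPACE-complete. We ask what happens when its modalities can be iterated, as in propositional dynamic logic. Without *before*, satisfiability stays EXPSPACE-complete. With *before*, it is still decidable over finite orders and over the natural numbers, where it is Ackermann-complete, but it is undecidable over the integers. Adding a termination operator, and hence passing to the $\mu$-calculus, makes it undecidable over finite orders and the naturals too.

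## 1 Introduction

Halpern and Shoham's logic HS [11] has a modality for each of Allen's relations between intervals [1]. Since it is undecidable, much work has gone into finding its decidable fragments. The fragment $AB\bar B$ is EXPSPACE-complete over $\mathbb N$ [15]. Its extension $AB\bar B\bar A$ is decidable, though not primitive recursive, over finite orders, and undecidable over $\mathbb N$ [14]. Between the two lies $AB\bar B\bar L$, which Bresolin, Sala, and Sciavicco [6] proved EXPSPACE-complete over finite orders, $\mathbb N$, the negative integers $\mathbb Z^-$, and $\mathbb Z$. Their result was later carried to other classes of orders [5], and all fragments of HS have been classified over finite and strongly discrete orders [3, 4]. Over $\mathbb N$ and $\mathbb Z$, adding any non-definable Allen relation to $AB\bar B\bar L$ destroys decidability.

In this paper we keep the four relations and allow them to be *iterated*. The resulting logic, $\mathrm{PDL}(AB\bar B\bar L)$, has the regular programs of propositional dynamic logic [10] as modalities. For instance, $\langle(A;\mathit{job}?)^*\rangle\mathit{done}$ says that some sequence of back-to-back jobs achieves a goal. Regular expressions have been used in HS to define the labelling of intervals in model checking [2, 12]. As far as we know, satisfiability with iterated modalities has not been studied.

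The question bears directly on the key idea of [6]. There, $\bar L$ comes at no cost because one earliest witness serves all requests for a given formula. Under iteration, the earliest witness may depend on a later one, that one on a still later one, and so on. We show that this changes the picture as follows.

| | finite orders, $\mathbb N$ | $\mathbb Z^-$, $\mathbb Z$ |
|---|---|---|
| $AB\bar B\bar L$ [6] | EXPSPACE-complete | EXPSPACE-complete |
| $\mathrm{PDL}(AB\bar B)$ | EXPSPACE-complete | EXPSPACE-complete |
| $\mathrm{PDL}(AB\bar B\bar L)$ | Ackermann-complete | undecidable |
| the same, with termination | undecidable | undecidable |

The main result is decidability in the third line. A chain of witnesses can pass back and forth over a row of the model arbitrarily often, which obstructs the usual contraction. We prove that the model can be rearranged so that the chains that matter pass over each row only exponentially often (Lemma 7).

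The other ingredients adapt known methods. We use compass structures [20], and shadings and contraction as in [6, 15]. Dickson's lemma and faulty counter machines play the roles they have in [4, 14]. We also borrow loop tables [18] and breakpoints [13] from automata theory.

Section 2 presents the logic and its compass structures. Section 3 proves decidability. Section 4 gives the matching lower bound and the undecidability results, and Section 5 lists open questions.

## 2 The interval temporal logic $\mathrm{PDL}(AB\bar B\bar L)$

### 2.1 Syntax and semantics

A linear order is *strongly discrete* if it is finite or isomorphic to $\mathbb N$, $\mathbb Z^-$, or $\mathbb Z$. Its *intervals* are the pairs $[x,y]$ with $x<y$. The interval $[x,y]$ is related to $[x',y']$

- by $A$ if $x'=y$;
- by $B$ if $x'=x$ and $y'<y$;
- by $\bar B$ if $x'=x$ and $y'>y$;
- by $\bar L$ if $y'<x$.

Formulas and programs are given by
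$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\pi\rangle\varphi,\qquad \pi::=A\mid B\mid\bar B\mid\bar L\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*.$$

A model assigns an arbitrary set of variables to each interval. The test $\varphi?$ is the identity relation on the intervals satisfying $\varphi$. The other program constructs denote composition, union, and reflexive transitive closure. The formula $\langle\pi\rangle\varphi$ holds at an interval if $\varphi$ holds at one of its $\pi$-successors, and $[\pi]\varphi$ stands for $\neg\langle\pi\rangle\neg\varphi$. A formula is *satisfiable* over an order if it holds at some interval of some model on that order. The fragment without $\bar L$ is $\mathrm{PDL}(AB\bar B)$.

Put $\mathit{unit}=[B]\bot$. The formula $\langle(A;\mathit{unit}?;A;\mathit{unit}?)^*\rangle[A]\bot$ says that the distance to the last point is even. This is not first-order definable, so our logic is not contained in HS.

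### 2.2 Moves and atoms

Until the end of Section 3, the order is $\{0,\dots,h\}$ or $\mathbb N$. Replacing $\varphi$ by $\langle(A\cup\bar B)^*\rangle\varphi$, we may ask for truth at $[0,1]$.

We view $[x,y]$ as the grid point $(x,y)$, in *column* $x$ and *row* $y$. We add the *diagonal* points $(x,x)$, marked by a fresh variable $\mathit{dg}$, and consider four *moves*:

- $\mathsf{up}$ goes from $(x,y)$ to $(x,y+1)$, and $\mathsf{down}$ is its converse;
- $\mathsf{jump}$ goes from $(x,y)$ to $(y,y)$, provided $x<y$;
- $\mathsf{back}$ goes from $(x,x)$ to any point in a row below $x$.

Starting from a non-diagonal point, we have
$$A=\mathsf{jump};\mathsf{up};\mathsf{up}^*,\quad B=\mathsf{down};\mathsf{down}^*;\neg\mathit{dg}?,\quad \bar B=\mathsf{up};\mathsf{up}^*,\quad \bar L=\mathsf{down}^*;\mathsf{back};\neg\mathit{dg}?.$$
We make these substitutions in $\varphi$.

For each subformula $\theta=\langle\pi\rangle\psi$, including those inside tests, take a nondeterministic finite automaton for $\pi;\psi?$ with initial state $s_\theta$. Its letters are moves and tests. Let $S$ be the disjoint union of the state sets, so that $n=|S|=O(|\varphi|)$, and let $Q=S\times\{\uparrow,\downarrow\}$.

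Write $\delta_a\subseteq S\times S$ for the transitions on a letter $a$. For a set $H$ of formulas, put $\delta_H=\bigcup_{\chi\in H}\delta_{\chi?}$. Relations are composed from left to right. The targets of $\mathsf{back}$-transitions are called *kinds*.

An *atom* is a tuple $(H,Z,J,K,\Lambda^-,\Lambda^+)$. Here $H$ is a set of subformulas that respects $\neg$ and $\vee$, $Z\subseteq Q$, $J\subseteq S$, $K$ is a set of kinds, and $\Lambda^-,\Lambda^+\subseteq S\times S$. We require that:

- a subformula $\theta=\langle\pi\rangle\psi$ is in $H$ iff $(s_\theta,\uparrow)\in Z$ or $(s_\theta,\downarrow)\in Z$;
- if the atom is *diagonal*, that is, $\mathit{dg}\in H$, then $\Lambda^-=\delta_H^*$ and $J=\{s:(s,\uparrow)\in Z\}$.

Informally, $Z$ lists the states that lead to acceptance, with the direction in which they proceed. The sets $J$ and $K$ list the states that do so after a $\mathsf{jump}$ or a $\mathsf{back}$ move from the current row. The relations $\Lambda^\pm$ summarize loops within the column. The number of atoms is $T=2^{O(|\varphi|^2)}$.

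### 2.3 Compass structures

Let $\lambda$ label the grid points with atoms. The *graph* of $\lambda$ has three sorts of vertices:

- a sink $\top$;
- *threads* $(x,y,s,\mu)$, located at $(x,y)$, where $(s,\mu)\in Q$;
- *calls* $(x,r)$, located at $(x,x)$, where $r$ is a kind.

Whenever $(s,s')\in(\Lambda^-\cup\Lambda^+)^*$ in $\lambda(x,y)$, the thread $(x,y,s,\mu)$ has an edge

1. to $\top$, if $s'$ is final;
2. to $(x,y+1,t,\uparrow)$, if $\mu={\uparrow}$, row $y+1$ exists, and $(s',t)\in\delta_{\mathsf{up}}$;
3. to $(x,y-1,t,\downarrow)$, if $\mu={\downarrow}$, $x<y$, and $(s',t)\in\delta_{\mathsf{down}}$;
4. to $(y,y,t,\uparrow)$, if $x<y$ and $(s',t)\in\delta_{\mathsf{jump}}$;
5. to the call $(x,t)$, if $x=y$ and $(s',t)\in\delta_{\mathsf{back}}$.

Edges of types 2 and 3 are *vertical*. A call $(x,r)$ has a *back edge* to every thread $(x',y',r,\mu)$ with $y'<x$. A path without back edges is a *forward path*.

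A thread is *active* if $(s,\mu)$ belongs to the set $Z$ of its atom. A call is active if its kind belongs to the set $K$ of its atom. The sink is active.

**Definition 1.** A *compass structure* is a labelling $\lambda$ of the grid, finite or infinite, such that:

- **(C1)** $\lambda(x,y)$ is diagonal iff $x=y$; all atoms in row $y$ have the same $J$ and the same $K=K_y$; and $\varphi$ belongs to the set $H$ of $\lambda(0,1)$.
- **(C2)** If $F=\lambda(x,y)$ and $G=\lambda(x,y+1)$, then $K_G$ contains $K_F$ and every kind occurring in $Z_F$, and
$$\Lambda^-_G=(\delta_{H_G}\cup\delta_{\mathsf{down}}\Lambda^-_F\delta_{\mathsf{up}})^*,\qquad \Lambda^+_F=(\delta_{H_F}\cup\delta_{\mathsf{up}}\Lambda^+_G\delta_{\mathsf{down}})^*.$$
- **(C3)** A thread is active iff it has an active successor. The $\uparrow$-threads of the top row, if there is one, are exempt.

These conditions are local. Since $J$ records the active targets of jumps, (C3) for a thread involves only its own atom and at most one neighbour in its column. For $\downarrow$-threads on the diagonal it involves no neighbour, and we discard the diagonal atoms that violate it. Conditions (C2) and (C3) then say that $\lambda(x,y)\to\lambda(x,y+1)$, for an easily computed *dependency* $\to$ between atoms.

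An atom is *closed* if $\Lambda^+=\delta_H^*$ and its $\uparrow$-threads satisfy the equivalence in (C3) when there is no row above. A finite compass structure is closed if all atoms of its top row are.

A *walk* is a sequence of pairs (point, state) that follows transitions of the automata, performing the moves and checking the tests against the sets $H$. It is *vertical* if it uses neither $\mathsf{jump}$ nor $\mathsf{back}$. A pair $(s,t)$ is *realized above* a point $p$ if some vertical walk leads from $(p,s)$ to $(p,t)$ without going below $p$. *Realized below* is defined symmetrically.

A closed or infinite compass structure is *fulfilling* if:

- **(F1)** at every point, all pairs in $\Lambda^+$ are realized above that point;
- **(F2)** every active $\uparrow$-thread has a forward path to $\top$ or to an active call;
- **(F3)** for every $r\in\bigcup_yK_y$, the lowest active call of kind $r$ has a path to $\top$.

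In a closed structure, (F1) and (F2) follow from (C2) and (C3) by downward induction on rows.

**Proposition 2.** *The formula $\varphi$ holds at $[0,1]$ in some finite model (respectively, model on $\mathbb N$) iff there is a closed (respectively, infinite) fulfilling compass structure.*

*Proof.* Suppose first that at every point $\Lambda^-$ and $\Lambda^+$ are *exact*, that is, they consist precisely of the pairs realized below and above it. Then $(\Lambda^-\cup\Lambda^+)^*$ describes all vertical walks from that point to itself. We claim:

$(*)$ A walk leads from $(p,s)$ to a final state iff $(p,s,\uparrow)$ or $(p,s,\downarrow)$ has a path to $\top$.

A path gives a walk by expanding its edges. Conversely, split a walk at its $\mathsf{jump}$ and $\mathsf{back}$ moves. A vertical piece from row $a$ to row $b\ge a$ splits, at its last visits to rows $a,\dots,b-1$, into loops and $\mathsf{up}$ moves. It can therefore be followed by $\uparrow$-threads. The case $b<a$ is symmetric. A piece that comes after a $\mathsf{jump}$ starts on the diagonal, so it is of the first sort. This proves $(*)$.

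Given a model, let $H$ consist of the true subformulas and let $\Lambda^\pm$ be exact. Choose $Z$, $J$, and $K$ so that the active vertices are those with a path to $\top$. By $(*)$ the labels are atoms, and all the conditions hold.

Conversely, take a fulfilling structure. By induction on rows, $\Lambda^-$ is exact. By induction on the length of walks, $\Lambda^+$ contains all pairs realized above, so it is exact by (F1).

By (C2) and (C3), every vertex with a path to $\top$ is active. In the other direction, an active call has all the successors of the lowest active call of its kind, so it reaches $\top$ by (F3). Active $\uparrow$-threads then reach $\top$ by (F2), and active $\downarrow$-threads do so by (C3) and induction on rows. Now $(*)$ and induction on subformulas show that, for the valuation read off from $H$, each set $H$ consists of the true subformulas. ∎

## 3 Deciding the satisfiability problem for $\mathrm{PDL}(AB\bar B\bar L)$

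We first reduce satisfiability to the existence of a finite generator. We then bound how often the paths required by (F3) pass between two rows, and finally we bound the height of the generator.

### 3.1 Compass generators

A *shading* is a set of atoms that agree on $J$ and $K$, exactly one of which is diagonal. The atoms in any row form a shading.

An *extension* of a shading $\Sigma$ is an array of atoms whose bottom row has one column for each atom of $\Sigma$. Every further row continues all existing columns with non-diagonal atoms, according to $\to$, and opens one new column with a diagonal atom. The atoms of a row agree on $J$, and $K$ is constant throughout. Forward paths from $\uparrow$-threads, and conditions (F1) and (F2), are defined as before. We call $\Sigma$ *viable* if it has an infinite extension that satisfies (F1) and (F2).

A forward path from an $\uparrow$-thread in row $y$ uses only its own column and columns whose diagonal point is in a row $\ge y$. This gives a *copying principle*: from row $y$ upwards, columns that are non-diagonal in row $y$ can be deleted or duplicated without affecting (F1) or (F2).

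When deciding satisfiability over finite orders, we call a shading *terminal* if all its atoms are closed. Over $\mathbb N$, we call it terminal if it is viable. In both cases, a shading included in a terminal shading is terminal.

**Definition 3.** A *generator* of height $h$ is a compass structure on $\{0,\dots,h\}$ whose top shading is terminal, together with a path $P_r$ for each $r\in K_h$. The path $P_r$, called a *route*, leads from the lowest active call of kind $r$ to $\top$.

**Lemma 4.** *The formula $\varphi$ is satisfiable over finite orders (respectively, over $\mathbb N$) iff it has a generator of the corresponding sort.*

*Proof.* The finite case is Proposition 2. Given an infinite fulfilling structure, choose paths as in (F3) and cut the structure at a row above all of them. From that row on $K$ is constant, and by the copying principle its shading is viable.

Conversely, take a generator and an infinite extension that witnesses viability. Continue each column of the generator by a copy of the column of the extension that starts with the same atom. Conditions (F1) and (F2) hold from row $h$ upwards, and they propagate downwards by (C2) and (C3). No new kind enters $K$, so the routes give (F3). ∎

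**Lemma 5.** *Viability is decidable in space $2^{O(|\varphi|^2)}$.*

*Proof.* Write $\Sigma\Rightarrow\Sigma'$ if $\Sigma$ has a finite extension, with at least two rows, whose top shading is included in the shading $\Sigma'$ and which meets the demands of (F1) and (F2) for its bottom row.

A shading is viable iff it starts an infinite $\Rightarrow$-sequence. Indeed, an infinite extension that witnesses viability meets the finitely many demands of its bottom row below some row, whose shading is again viable. Conversely, the finite extensions along a sequence can be stacked by the copying principle. Then (F1) and (F2) hold at infinitely many rows, and hence at all rows.

To test $\Sigma\Rightarrow\Sigma'$, guess the extension row by row, and guess the at most $nT$ paths for (F2) edge by edge. Follow individually the initial columns and the columns currently occupied by these paths.

For each initial column, also keep a set $W$ of pairs still to be realized, starting with $\Lambda^+$. On leaving an atom with formula set $H$, replace $W$ by some $W'$ such that $W\subseteq(\delta_H\cup\delta_{\mathsf{up}}W'\delta_{\mathsf{down}})^*$. In the top row, require $W\subseteq\delta_H^*$.

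Among the remaining columns, those with equal atoms may be continued in the same way, since this only shrinks later shadings. For them it suffices to store a set of atoms. The test thus uses space polynomial in $nT$. So does the search for a reachable cycle of $\Rightarrow$, and Savitch's theorem removes the nondeterminism. ∎

### 3.2 A bound on crossings

A generator is *minimal* if its height is least and, subject to this, the total length of its routes is least. The routes of a minimal generator are simple paths.

For $1\le c<h$, the *cut* $c$ separates rows $\le c$ from rows $>c$. An edge *crosses* the cut if its ends are located on opposite sides; edges into $\top$ cross no cut. A crossing edge is either vertical or a back edge. A column is *busy* at $c$ if some route crosses $c$ by a vertical edge in that column.

**Lemma 6.** *In a minimal generator, suppose that a route visits a call $(x,r)$ and later a call $(x',r)$ of the same kind. Then it continues from $(x',r)$ to a row $\ge x$, and in particular $x<x'$. Consequently, the routes use at most $n^2$ back edges across any given cut, and at most $n^2$ back edges into any given row.*

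*Proof.* A successor of $(x',r)$ in a row below $x$ would also be a successor of $(x,r)$, and the route could be shortened. Hence the back edges of one kind on one route cross pairwise disjoint sets of cuts and end in different rows. There are at most $n$ routes and $n$ kinds. ∎

The next lemma is the heart of the proof. It shows that too many vertical crossings would allow us to change the order of two calls of the same kind.

**Lemma 7.** *In a minimal generator, at most $M=(2n^2+1)\cdot T\cdot2^{4n^3(n+1)}$ columns are busy at any cut.*

*Proof.* Fix a cut $c$. A *leg* is a maximal forward subpath of a route. It ends in a call or in $\top$.

The $\downarrow$-threads of a leg form an initial segment of it and lie in one column. The leg can pass from these to $\uparrow$-threads only by a jump to a greater column. Along $\uparrow$-threads, neither the row nor the column decreases. Therefore *a leg crosses $c$ at most twice, and never twice in the same column*.

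The *signature* of a busy column $x$ consists of $\lambda(x,c)$ and the set of all tuples $(r,q,q',\kappa)\in S\times Q\times Q\times(S\cup\{\top\})$ such that:

- $P_r$ crosses $c$ in column $x$, from a thread with $Q$-component $q$ to one with $Q$-component $q'$; and
- the leg containing this edge ends in a call of kind $\kappa$, or in the sink if $\kappa=\top$.

There are at most $T\cdot2^{4n^3(n+1)}$ signatures. If more than $M$ columns are busy, then $2n^2+2$ of them share a signature. Since routes are simple, at most $2n^2$ legs cross $c$ in a given column, and each of these crosses in at most one other column. Hence there are busy columns $x\ne x'$, with the same signature, such that no leg crosses $c$ in both.

*Exchanging the columns.* Exchange the parts of columns $x$ and $x'$ above the cut. Since $\lambda(x,c)=\lambda(x',c)$, the result is a compass structure with the same shadings. Let the threads move together with their atoms. No call moves. All edges survive, except the vertical edges across $c$ in these two columns.

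*Repairing the routes.* The signatures are equal, so the lost edges of a route come in pairs: an edge $v\to w$ in column $x$ and an edge $v'\to w'$ in column $x'$, with the same $Q$-components. The new graph has the edges $v\to w'$ and $v'\to w$. Substitute these for every pair.

The substitution preserves all in-degrees and out-degrees. Following the edges from the initial call, we therefore obtain a simple path to $\top$ on a subset of the old vertices of the route. These paths form a generator of the same height. By minimality, each new route contains *all* the vertices of the old one, and the new generator is minimal too.

*The contradiction.* Take a route $P$ that lost an edge, and let $v\to w$ be its first lost edge. Let $v'\to w'$ be the other edge of the pair. By the choice of $x$ and $x'$, a leg contains at most one lost edge, so $v'\to w'$ lies on a later leg.

The leg of $v\to w$ is thus not the last one, and it ends in a call $(z,\kappa)$. By equality of signatures, the leg of $v'\to w'$ ends in a call $(z',\kappa)$ of the same kind. Lemma 6 gives $z<z'$.

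The new route agrees with $P$ up to $v$, moves to $w'$, and follows the rest of that leg to $(z',\kappa)$. It has not yet visited $(z,\kappa)$, so it must do so later. Lemma 6, applied to the new generator, gives $z'<z$, a contradiction. ∎

### 3.3 A small-generator theorem

The *interface* of a cut $c$ consists of:

1. the shading of row $c$;
2. the atoms $\lambda(x,c)$ of the busy columns, from left to right;
3. for each route, the list of its edges that cross $c$, in the order of traversal.

In these lists, a back edge is described by its kind. A vertical edge is described by its two $Q$-components and the rank of its column among the busy ones. By Lemmas 6 and 7, the number $I$ of interfaces that can occur in a minimal generator is at most doubly exponential in a polynomial of $|\varphi|$.

A column $x\le c$ is *pending* at $c$ if it is not busy, but some route visits it above the cut. For each atom $F$, let $u_c(F)$ be the number of pending columns with $\lambda(x,c)=F$.

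**Definition 8.** Two cuts $c<c'$ are *compatible* if they have the same interface and $u_{c'}(F)\le u_c(F)$ for every atom $F$.

**Lemma 9.** *A minimal generator has no compatible cuts.*

*Proof.* Suppose that $c<c'$ are compatible, and put $k=c'-c$. There is a map $f:\{0,\dots,c\}\to\{0,\dots,c'\}$ such that:

- $\lambda(x,c)=\lambda(f(x),c')$ for every $x$;
- $f$ sends the $i$-th column busy at $c$ to the $i$-th column busy at $c'$;
- every column pending at $c'$ is in the image of $f$.

Define a labelling $\lambda'$ of height $h-k$ that agrees with $\lambda$ on rows $\le c$ and, for $y>c$, satisfies
$$\lambda'(x,y)=\begin{cases}\lambda(f(x),y+k)&\text{if }x\le c,\\ \lambda(x+k,y+k)&\text{if }x>c.\end{cases}$$
By locality, $\lambda'$ is a compass structure. Its top shading is included in the old one, so it is terminal.

It remains to find routes. For each column $z$ that is busy or pending at $c'$, fix a preimage $g(z)$ under $f$, choosing the corresponding busy column if $z$ is busy. For $z>c'$, put $g(z)=z-k$. The map $(z,y)\mapsto(g(z),y-k)$ transports all route vertices above $c'$ into the new graph. It preserves the edges among them and their edges to $\top$. Vertices below $c$ stay where they are.

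Deleting from $P_r$ its edges across $c$ leaves pieces $X_0,\dots,X_j$, which lie alternately on the two sides of the cut. Doing the same for $c'$ leaves pieces $X'_0,\dots,X'_j$, with the same $j$. Since $K_c=K_{c'}$, the route starts below both cuts or above both. So $X_i$ lies below $c$ iff $X'_i$ lies below $c'$. Take $X_i$ in that case, and the image of $X'_i$ otherwise.

Consecutive pieces so chosen are joined by an edge. For a vertical crossing, equality of interfaces gives the right column and $Q$-components, and the atom at the source is unchanged. For a back edge, it gives the right kind, and the call lies above the cut while the target lies below it.

The resulting path starts at the lowest active call of kind $r$ in $\lambda'$ and ends in $\top$. We have built a generator of smaller height, a contradiction. ∎

Let $\mathrm{Ack}$ be the Ackermann function. The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(\gamma(N))$ on inputs of size $N$, for some primitive recursive $\gamma$ [16].

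We use the following quantitative form of Dickson's lemma [9, 16]. Consider a sequence $(a_1,w_1),(a_2,w_2),\dots$ in $\{1,\dots,I\}\times\mathbb N^T$ in which the entries of $w_i$ are at most $b\cdot i$. Suppose that there are no $i<j$ with $a_i=a_j$ and $w_i\le w_j$ componentwise. Then the sequence has length at most $\mathrm{Ack}(\gamma(I,T,b))$, for a fixed primitive recursive $\gamma$.

**Theorem 10.** *Satisfiability for $\mathrm{PDL}(AB\bar B\bar L)$ is decidable, and belongs to ACKERMANN, both over finite orders and over $\mathbb N$.*

*Proof.* Take a minimal generator. A route can enter the upper part of a pending column only by a back edge, because the column is not busy and its diagonal point is below the cut. Lemma 6 therefore gives
$$\sum_Fu_c(F)\le n^2(h-c).$$
List the pairs (interface of $c$, $u_c$) for $c=h-1,h-2,\dots,1$. By Lemma 9, this sequence satisfies the hypotheses above with $b=n^2$. Hence $h\le1+\mathrm{Ack}(\gamma(I,T,n^2))$. By Lemmas 4 and 5, satisfiability can be decided by examining all labellings up to this height. ∎

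## 4 Complexity bounds and the limits of decidability

We begin by showing that iteration costs nothing in the absence of $\bar L$.

**Theorem 11.** *Satisfiability for $\mathrm{PDL}(AB\bar B)$ is EXPSPACE-complete over finite orders, $\mathbb N$, $\mathbb Z^-$, and $\mathbb Z$.*

*Proof.* Without $\bar L$, truth at $[x,y]$ depends only on intervals that start at or after $x$. So $\mathbb Z$ behaves like $\mathbb N$, and $\mathbb Z^-$ like the class of finite orders.

There are no kinds, so generators have no routes. As in Lemma 5, a generator can then be guessed row by row, storing only a shading, and its top shading can be tested in exponential space. Hardness is inherited from $AB\bar B$ [3, 15]. ∎

### 4.1 Iterating *before*

A point $y$ of the order *carries* a variable if $[y,y+1]$ satisfies it. Define
$$\mathsf{rt}(\psi)=\langle A\rangle(\mathit{unit}\wedge\psi),\qquad \mathsf{lt}(\psi)=(\mathit{unit}\wedge\psi)\vee\langle B\rangle(\mathit{unit}\wedge\psi).$$
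At $[x,y]$, these formulas evaluate $\psi$ at $[y,y+1]$ and at $[x,x+1]$, respectively. For a finite set $\Theta$ of variables, let
$$\mathit{Word}=\mathit{unit}\wedge\mathit{stop}\wedge\langle\bar L\rangle\top\wedge[\bar L]\Bigl(\neg\mathsf{rt}(\mathit{stop})\wedge\bigvee_{\tau\in\Theta}\mathsf{rt}\bigl(\tau\wedge\textstyle\bigwedge_{\tau'\ne\tau}\neg\tau'\bigr)\Bigr).$$

Suppose that $\mathit{Word}$ holds at $[e+1,e+2]$. The *positions* are the points $y\le e$, except the least point of the order if there is one. The box $[\bar L]$ ranges over exactly the intervals that end at positions, and each position carries exactly one letter of $\Theta$. Among these intervals, $\mathit{last}=\mathsf{rt}(\mathsf{rt}(\mathit{stop}))$ selects those ending at $e$, and $\mathit{first}=[A][\bar L]\bot$ selects those ending at the least position.

For a formula $\chi$, let
$$\rho_\chi=A;\mathit{unit}?;A;\mathit{unit}?;A;\bar L;\chi?.$$

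**Lemma 12.** *At an interval satisfying $\mathit{Word}$, the formula $[\bar L]\langle\rho_\chi^*\rangle\mathit{last}$ holds iff every position other than the least one is the right endpoint of an interval satisfying $\chi$.*

*Proof.* From an interval ending at $y$, the program $\rho_\chi$ leads only to $\chi$-intervals that end at or before $y+1$. If $y<e$, it leads to all of them. So if the required intervals exist, we can climb to $e$ one position at a time.

Conversely, let $z-1$ and $z$ be positions. Follow a $\rho_\chi$-path from an interval ending at $z-1$ to an interval satisfying $\mathit{last}$. The latter ends at or after $e$. The first interval on the path that ends at or after $z$ ends exactly at $z$, and it satisfies $\chi$. ∎

An *incrementing counter automaton* has finitely many locations and a finite set $\Theta$ of transitions. Each transition increments, decrements, or tests for zero one counter. Counters start at $0$ and may increase spontaneously at any time. We use two known facts.

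- It is ACKERMANN-hard to decide whether some finite run ends in an accepting location. This is the time-reversed form of the result of [17] on lossy counter machines; see also [9, Section 7.2].
- It is $\Pi^0_1$-complete to decide whether some run visits accepting locations infinitely often [7, Theorem 2.9].

A finite or infinite sequence of consecutive transitions can be executed iff it has the following property.

$(\dagger)$ For each counter $i$, the increments of $i$ that are followed by a zero test of $i$ can be injectively assigned later decrements of $i$, with no zero test of $i$ between an increment and its decrement.

For necessity, regard a counter as a bag of tokens, and assign to each such increment the decrement that removes its token. For sufficiency, insert one spontaneous increase just before each unassigned decrement.

**Theorem 13.** *Satisfiability for $\mathrm{PDL}(AB\bar B\bar L)$ is ACKERMANN-complete over finite orders and over $\mathbb N$. It is $\Pi_1^0$-hard, and hence undecidable, over $\mathbb Z^-$, over $\mathbb Z$, and over the class of all strongly discrete orders. The lower bounds hold for formulas without $\bar B$ and with a single star.*

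*Proof.* We write a run from right to left, with its first transition at position $e$. Let $\mathit{inc}_i$, $\mathit{dec}_i$, and $\mathit{zero}_i$ be the disjunctions of the transitions with the corresponding instruction. Let $\mathit{init}$ be the disjunction of those that leave the initial location, and $\mathit{acc}$ of those that enter an accepting one. With a fresh variable $m$, put
$$\chi=\bigwedge_i\Bigl(\mathsf{rt}(\mathit{inc}_i)\wedge\langle A\rangle\langle\bar L\rangle\mathsf{rt}(\mathit{zero}_i)\ \to\ m\wedge\mathsf{lt}(\mathit{dec}_i)\wedge[B]\neg\mathsf{rt}(\mathit{zero}_i)\Bigr).$$
Let $\Phi$ be the conjunction of $\mathit{Word}$ and the following formulas:

1. $[\bar L](\mathit{last}\to\mathsf{rt}(\mathit{init}))$;
2. $[\bar L]\bigl(\neg\mathit{last}\wedge\mathsf{rt}(\tau)\to\neg\mathsf{rt}(\mathsf{rt}(\tau'))\bigr)$, whenever the target of $\tau'$ is not the source of $\tau$;
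3. $[\bar L](m\to[B]\neg m)$;
4. $[\bar L]\langle\rho_\chi^*\rangle\mathit{last}$.

In a model of $\Phi$, the positions $e,e-1,\dots$ carry consecutive transitions, starting from the initial location. Suppose that a position $y$ carries an increment of $i$ and a position $z<y$ carries a zero test of $i$. By Lemma 12, there is an $m$-interval $[x,y]$ such that $x$ carries a decrement of $i$ and no point strictly between $x$ and $y$ carries a zero test of $i$. Thus $x\ge z$, so $x$ is a position. By formula 3, different points $y$ receive different points $x$. Hence $(\dagger)$ holds.

Conversely, given a run, write it on the positions and let only $e+1$ carry $\mathit{stop}$. Let $m$ mark exactly the pairs of an assignment as in $(\dagger)$. By Lemma 12, $\Phi$ holds, however the order continues beyond $e+2$.

It follows that $\Phi\wedge\langle\bar L\rangle(\mathit{first}\wedge\mathsf{rt}(\mathit{acc}))$ is satisfiable over finite orders, or over $\mathbb N$, iff there is a finite accepting run. Theorem 10 gives the matching upper bound.

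Likewise, every model of $\Phi\wedge[\bar L]\langle\bar L\rangle\mathsf{rt}(\mathit{acc})$ encodes a run with infinitely many accepting visits. Every such run yields a model on $\mathbb Z^-$ and a model on $\mathbb Z$. ∎

In particular, no primitive recursive function bounds the size of the smallest finite model, whereas the bound without iteration is doubly exponential [6].

### 4.2 Termination

Let $\mathrm{wf}(\pi)$ hold at an interval if no infinite $\pi$-path starts there. This is the negation of the repetition operator studied by Streett [19], and it is the $\mu$-calculus formula $\mu X.[\pi]X$.

**Theorem 14.** *With one occurrence of $\mathrm{wf}$, satisfiability for $\mathrm{PDL}(AB\bar B\bar L)$ is undecidable over finite orders and over $\mathbb N$. Hence so is satisfiability for the modal $\mu$-calculus over $A,B,\bar B,\bar L$.*

*Proof.* Given a set $\Theta$ of Wang tiles, it is undecidable whether some rectangle with at least two rows can be tiled so that the colour white occurs exactly on its boundary. This follows from the standard encoding of halting computations by tilings; see [8]. We list the tiles row by row on the positions $1,\dots,e$.

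Let $\mathit{tile}=\bigvee\Theta$, and conjoin $\mathit{Word}$ with:

- $[(A\cup\bar B)^*]\neg\mathit{tile}\wedge[\bar L](\mathit{first}\to\neg\mathit{tile})$;
- $[\bar L;(A\cup\bar B)^*]\bigl(m\to\mathsf{lt}(\mathit{tile})\wedge\mathsf{rt}(\mathit{tile})\wedge[B]\neg m\bigr)$;
- $[\bar L]\bigl(\mathsf{rt}(\langle A\rangle m)\to\langle A\rangle m\bigr)\wedge\langle\bar L\rangle(m\wedge\mathit{last})$.

Then only positions carry tiles. The $m$-intervals are the intervals $[x,f(x)]$ for $1\le x\le k$, where $k\ge1$ and $f$ is a function with maximum value $e$. Put $C=(B\cup\bar B)^*$ and
$$\begin{aligned}\pi_1&=C;\mathit{unit}?;A;m?;B;A;\bar L;m?,\\ \pi_2&=C;\mathit{unit}?;A;\bar L;C;m?;A;\mathit{unit}?;A;\bar L;m?.\end{aligned}$$

From $[x,f(x)]$, the program $\pi_1$ leads only to $m$-intervals that end at or before $f(x+1)-2$. It can return to $[x,f(x)]$ if $f(x+1)\ge f(x)+2$. The program $\pi_2$ leads to the $m$-intervals that end at or before $f(x')$ for some $x'<x$. It can return to $[x,f(x)]$ if $f(x')\ge f(x)$ for some such $x'$.

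So there is a loop unless $f(x+1)=f(x)+1$ for all $x<k$. If these equations do hold, both programs strictly decrease the right endpoint. The conjunct $[\bar L](m\to\mathrm{wf}(\pi_1\cup\pi_2))$ therefore says exactly that $f(x)=x+w$ for a constant $w\ge1$.

The positions greater than $w$ are recognized by $\langle A;\mathit{unit}?;A;\bar L\rangle m$, and those at most $e-w$ by $\langle A\rangle m$. Using $\mathsf{lt}$ and $\mathsf{rt}$ under $[\bar L]$, we can thus require that:

- consecutive tiles match horizontally, and the tile at $e$ has a white right side;
- among the positions $1,\dots,w$, exactly the first has a white left side;
- white bottom sides occur exactly at positions $\le w$, and white top sides exactly at positions $>e-w$;
- the tiles at the two ends of an $m$-interval match vertically, and they agree on whether the left side is white and on whether the right side is white.

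White left sides then occur exactly at the positions congruent to $1$ modulo $w$. The tile at $e-w$ has a white right side, so $w$ divides $e$. The models therefore encode precisely the required tilings, with width $w$. ∎

## 5 Conclusions

The maximal decidable fragment $AB\bar B\bar L$ can be closed under regular programs and stay decidable over finite orders and $\mathbb N$. Iteration exposes two differences that the basic language hides. The relation *before* raises the complexity from EXPSPACE to ACKERMANN, and it separates the naturals from the integers. Decidability does not survive the addition of a termination operator.

Over $\mathbb N$, no non-definable Allen relation can be added, since this already causes undecidability without iteration [4]. Over finite orders, we leave open whether $\bar L$ can be strengthened to $\bar A$. Our proof does not extend to that case, because Lemma 6 needs a higher call to have all the successors of a lower one. We also leave open the exact degree of undecidability over $\mathbb Z$, and the case of dense orders.
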